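# Does posterior averaging improve the Kolmogorov–Smirnov test? A finite-sample comparison with WIKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WIKS index compares two populations through a posterior average of their Kolmogorov distance. In simulations its test has beaten the Kolmogorov–Smirnov (KS) test in every scenario tried. We determine in what sense this is a theorem. For Dirichlet process priors and comparable sample sizes, the WIKS p-value is at most a constant times the KS p-value on every data set whose KS statistic is bounded away from one. Under smooth alternatives it is much smaller. In the regular case, the logarithm of the ratio grows like the cube root of the sample size and has a positive limit law of Chernoff type. At all sufficiently small significance levels, WIKS is strictly more powerful than KS throughout a Hölder class of alternatives, for all comparable sample sizes, wherever the power of KS is bounded away from zero and one. The level must depend on the class, because at each fixed level some smooth alternative favors KS.

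**Keywords:** Bayesian bootstrap, Cube-root asymptotics, Hypothesis testing, Two-sample problem.

## 1. Introduction

The Kolmogorov–Smirnov test is the classical tool for deciding whether two continuous samples share a distribution. Its Bayesian nonparametric competitors are mostly of two kinds. Some compare marginal likelihoods under Pólya tree priors (Ma and Wong, 2011; Chen and Hanson, 2014; Holmes et al., 2015). Others examine the posterior distribution of a distance between the populations.

Within the second group, Al Labadi et al. (2014) reject the null when the posterior mean of the Kolmogorov distance is large; see also Al-Labadi and Zarepour (2017). Ceregatti et al. (2018) introduce a weighted version, the WIKS index, and derive it from a loss function. Both simulation studies find greater power than KS in every case they examine. First-order theory does not explain this. For the weights used in those studies, the two tests estimate the same distance and, as will follow from our results, have the same Bahadur slope. We know of no theoretical comparison of their power.

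In this article we show that the advantage comes from an asymmetry between the hypotheses. Under the null, a large KS statistic typically comes from a sharp peak in the difference of the empirical distribution functions. Posterior noise barely moves the location of such a peak, so averaging adds almost nothing. Under a smooth alternative the difference is flat near its maximum. The posterior draws then peak at different places, and averaging raises the statistic. We prove finite-sample versions of both statements and use them to compare p-values and power.

Several ingredients are known. The Gaussian limit of the Bayesian bootstrap of Rubin (1981) is due to Lo (1987). The large deviation rate of the KS statistic goes back to Abrahamson (1967), and its limit law under alternatives to Raghavachari (1973). Cube-root corrections to the maximum of a process with a curved mean appear in Barbour (1975) and Daniels and Skyrme (1985). Averaging a nonsmooth statistic over resamples is the mechanism of bagging (Bühlmann and Yu, 2002). Our counterexample at fixed level adapts the admissibility argument of Birnbaum (1955) and Stein (1956).

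Section 2 defines the two p-values and Section 3 compares them in finite samples. Section 4 gives the asymptotic size of the gain, and Section 5 treats power. Section 6 concludes. The proofs are collected in Appendix A.

## 2. The WIKS index and its p-value

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from continuous distributions $P_1$ and $P_2$ on $\mathbb R$. Put $N=n+m$ and $b=1/n+1/m$. We write $d$ for the Kolmogorov distance and $\|\cdot\|$ for the supremum norm. The KS statistic $D$ is the distance $d$ between the two empirical distributions.

**Definition 1** (Ceregatti et al., 2018). Let $w$ be a probability density on $[0,1]$ with distribution function $W$. The WIKS index is the posterior expectation of $W(d(P_1,P_2))$.

The following assumptions hold throughout.

**Assumption 1.** The priors are independent Dirichlet processes $DP(K,G)$, with $K\ge0$ and $G$ arbitrary. The case $K=0$ means the Bayesian bootstrap.

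**Assumption 2.** The weight $w$ is Lipschitz on $[0,1]$ and positive on $[0,1)$.

**Assumption 3.** $\min(n,m)\ge\eta N$ for a fixed $\eta\in(0,1/4)$.

Assumption 2 covers the uniform weight and the Beta$(1,4)$ weight, which are the two choices of Ceregatti et al. (2018).

Let $\mathbb P_0$ denote either sampling both groups from one continuous distribution, chosen arbitrarily, or randomly relabeling the pooled sample. The tail $R(t)=\mathbb P_0(D\ge t)$ is the same in all these cases. The p-values are
$$
p_{KS}=R(D),\qquad p_W=\mathbb P_0(\mathrm{WIKS}\ge x)\big|_{x=\text{observed WIKS}} .
$$
At level $\alpha$, each test rejects when its p-value is at most $\alpha$.

Positive constants $c,C$ may change from line to line. They, and the thresholds $u_0$ and $\alpha_0$ below, depend only on $K,w,\eta$ and on the quantities fixed in each statement. They never depend on $n$, $m$, $G$ or the choice of $\mathbb P_0$.

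## 3. Finite-sample properties

Under the null, posterior averaging raises the statistic by an amount of order $N^{-1/2}$. A shift of that size could multiply the tail probability at $t$ by $\exp(c\sqrt N\,t)$. Our first result shows that the actual factor is bounded.

**Theorem 1** (Bounded loss). *Fix $t_*<1$. There is a constant $C$ such that, for $0\le t\le t_*$,*
$$
\mathbb P_0\big(\mathrm{WIKS}\ge W(t)\big)\le C\,R(t).
$$
*If $N\ge C$, the left side is also at least $R(t)/C$. Moreover,*
$$
p_W\le C\,p_{KS}
$$
*for every data set without ties such that $D\le t_*$.*

To describe alternatives, apply to all observations the distribution function of $(P_1+P_2)/2$. This preserves the ranks almost surely. The two distribution functions become
$$
F_1(t)=t+\tfrac12h(t),\qquad F_2(t)=t-\tfrac12h(t),\qquad 0\le t\le1,
$$
where $h$ is $2$-Lipschitz and $h(0)=h(1)=0$. We put $\delta=\|h\|=d(P_1,P_2)$.

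**Definition 2.** For $0<\beta\le1$ and $L>0$, the class $\mathcal S(\beta,L,\eta)$ consists of the pairs $(P_1,P_2)$ such that:

1. $0<\delta\le1-\eta$;
2. $|h|\le\delta/2$ outside $[2\eta,1-2\eta]$;
3. on $[\eta,1-\eta]$, $h$ is differentiable and $|h'(s)-h'(t)|\le L\delta|s-t|^\beta$.

Two distinct distributions with positive $C^1$ densities on a common open interval belong to such a class with $\beta=1$. This includes every alternative in the eight scenarios of Ceregatti et al. (2018). Each class is closed under $h\mapsto\theta h$ for $0<\theta\le1$, so it contains local alternatives as well as fixed ones.

**Theorem 2** (Gain under smooth alternatives). *Fix a class $\mathcal S(\beta,L,\eta)$, a number $r>0$, and $0<\gamma<2\beta/(2\beta+1)$. There is $u_0$ such that, for every pair in the class and all sample sizes with $u:=\sqrt N\delta\ge u_0$,*
$$
P\big(p_W\le e^{-u^\gamma}p_{KS}\big)\ge1-u^{-r}.
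$$

Thus WIKS can lose only a constant factor, while it gains an unbounded one once a smooth signal is strong. For a fixed pair in the class, the Borel–Cantelli lemma gives $p_W/p_{KS}\to0$ almost surely as $N$ increases.

## 4. Asymptotic properties

We now find the exact order of the gain. Let $\mathsf H(x)=-x\log x-(1-x)\log(1-x)$, and define
$$
\Phi_\rho(x,y)=\mathsf H(\rho x+(1-\rho)y)-\rho\mathsf H(x)-(1-\rho)\mathsf H(y),\qquad
I_\rho(t)=\min_{\substack{x,y\in[0,1]\\ x-y=t}}\Phi_\rho(x,y).
$$
The function $I_\rho$ is the large deviation rate of $D$. It has a positive derivative on $(0,1)$, and $I_{1/2}'(t)=\operatorname{artanh}t$.

For independent two-sided Brownian motions $\mathbb B$ and $\mathbb B'$, let
$$
\Xi=E\Big[\max_s\{\mathbb B(s)+\mathbb B'(s)-s^2\}\,\Big|\,\mathbb B\Big]-\max_s\{\mathbb B(s)-s^2\}.
$$

**Theorem 3** (Size of the gain). *Fix continuous $P_1,P_2$ with $0<\delta<1$, and let $N\to\infty$ with $n/N\to\rho$.*

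*(a) Suppose that $|h|$ has a unique maximizer $t_0$, and that $|h(t)|=\delta-(\kappa+o(1))(t-t_0)^2$ as $t\to t_0$, with $\kappa>0$. Then*
$$
N^{-1/3}\log\frac{p_{KS}}{p_W}\ \xrightarrow{\ \mathcal D\ }\ \frac{I_\rho'(\delta)}{\{\kappa\rho^2(1-\rho)^2\}^{1/3}}\;\Xi .
$$
*Here $\Xi>0$ almost surely, and $E\,\Xi=(2^{2/3}-1)\,E\max_s\{\mathbb B(s)-s^2\}\approx0.464$.*

*(b) If $|h|$ has more than one maximizer, then $N^{-1/2}\log(p_{KS}/p_W)$ converges in distribution to an almost surely positive random variable, given in (8) below.*

Part (a) applies to a normal mean shift. It shows that the bound $2/3$ on $\gamma$ in Theorem 2 cannot be raised when $\beta=1$. Part (b) applies to a normal variance shift, where $|h|$ has two peaks of equal height and the gain is of larger order.

## 5. Power function comparison

The next theorem is the rigorous counterpart of the simulation findings.

**Theorem 4** (Greater power at small levels). *Fix a class $\mathcal S(\beta,L,\eta)$, $\varepsilon\in(0,1/2)$ and $A\ge1$. There is $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$, all sample sizes and every pair in the class,*
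$$
\varepsilon\le P(p_{KS}\le A\alpha)\le1-\varepsilon\quad\Longrightarrow\quad P(p_W\le\alpha)>P(p_{KS}\le A\alpha).
$$

With $A=1$ the tests are compared at the same level. The general case says that WIKS still wins when KS is run at $A$ times that level. However, $\alpha_0$ cannot be chosen independently of the class and of $\varepsilon$.

**Theorem 5** (No domination at a fixed level). *For every $\alpha\in(0,1)$ there is a $C^\infty$ function $f$, with compact support in $(0,1)$, such that under the alternatives $h=\sqrt b\,f$,*
$$
\lim_{N\to\infty}P(p_W\le\alpha)<\lim_{N\to\infty}P(p_{KS}\le\alpha).
$$

These comparisons require WIKS to be calibrated by its own null distribution. Corollaries 1 and 3 in the June 2018 version of Ceregatti et al. state that, for the uniform weight, a KS-type threshold gives asymptotic level $\alpha$. This is not correct, because the posterior spread has the same order as the threshold. We show at the end of Appendix A that the limiting level lies in $(\alpha,C\alpha]$. Their power study uses simulated thresholds and is unaffected.

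## 6. Conclusions

Posterior averaging changes the null tail of the KS statistic by a bounded factor. Under smooth alternatives it reduces the p-value by an unbounded factor. As a result WIKS is the more powerful test at small levels, although it does not dominate KS at any fixed level.

Our constants are not explicit, so Theorem 4 does not certify the level $0.05$ in any particular scenario. It also leaves out the two ends of the power curve. Numerical constants, tied data and the multivariate Kolmogorov distance remain open.

## Appendix A: Proofs

Let $i_k$ and $j_k$ count the $X$'s and the $Y$'s among the $k$ smallest observations. Put
$$
\Delta_k=i_k/n-j_k/m,\qquad D^\pm=\max_{0\le k\le N}(\pm\Delta_k),
$$
so that $D=\|\Delta\|$. Under $\mathbb P_0$, the path $\Delta$ takes $n$ steps $1/n$ and $m$ steps $-1/m$ in uniformly random order. The two step values differ by $b$, and $4/N\le b\le2/(\eta N)$.

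Let $\Gamma_i$ and $\Gamma_j'$ be partial sums of two independent sequences of standard exponential variables, and let $E^*$ denote expectation over them. The Bayesian bootstrap version of the path, and its expected norm, are
$$
\Delta_k^*=\Gamma_{i_k}/\Gamma_n-\Gamma_{j_k}'/\Gamma_m',\qquad T=E^*\|\Delta^*\| .
$$
We also use the centered walk with independent increments
$$
\zeta_k=(\Gamma_{i_k}-i_k)/n-(\Gamma_{j_k}'-j_k)/m ,
$$
and we write $S=W^{-1}(\mathrm{WIKS})$.

Reversing the order of the labels replaces $\Delta_k$ by $-\Delta_{N-k}$. This *reversal* preserves $D$, $T$ and the null law of the path.

**Lemma 1.** *For every data set without ties:*

*(a) $D\le T\le E^*\|\Delta+\zeta\|\le D+2\sqrt b$.*

*(b) For $t_*<1$ there is $C$ such that, for all $t\le t_*$,*
$$
T\ge t+C/N\ \Longrightarrow\ S\ge t\ \Longrightarrow\ T\ge t-C/N .
$$

*Proof.* The ratios $\Gamma_i/\Gamma_n$ are independent of $\Gamma_n$, and likewise for $\Gamma'$. Hence $\Delta^*-\Delta$ is the conditional expectation of $\zeta$ given the ratios. The inequalities of Jensen and Doob give
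$$
E^*\|\Delta^*-\Delta\|^2\le E^*\|\zeta\|^2\le4b. \tag{1}
$$
Part (a) follows from Jensen's inequality and (1).

A posterior draw of $P_1$ is a mixture of a Bayesian bootstrap draw and a prior draw, in which the weight of the latter has mean $K/(K+n)$. The same holds for $P_2$. Therefore $|\mathrm{WIKS}-E^*W(\|\Delta^*\|)|\le\|w\|Kb$. By (1), $\|\Delta^*\|$ has variance at most $4b$. A Taylor expansion of $W$ at $T$ then gives $|\mathrm{WIKS}-W(T)|\le C/N$.

Since $w$ is bounded below on $[0,(1+t_*)/2]$, part (b) follows for large $N$. For bounded $N$ it becomes trivial on enlarging $C$. ∎

**Lemma 2.** *Take $M$ numbers with mean $\mu$ from an interval of length $b$. Let $\Sigma_k$ be their partial sums in uniformly random order. For $\ell,x,a>0$:*

*(a) $P(\Sigma_k\ge k(\mu+x)\text{ for some }k\ge\ell)\le e^{-2\ell x^2/b^2}$;*

*(b) $P(\max_k|\Sigma_k-k\mu|\ge x)\le4e^{-x^2/(Mb^2)}$;*

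*(c) if $\mu\le-a$, then $P(\max_k\Sigma_k\ge x)\le3e^{-ax/b^2}$.*

*Proof.* The averages $\Sigma_k/k$ form a reverse martingale (see Serfling, 1974). Hoeffding (1963) proves that $Ee^{\lambda(\Sigma_k-k\mu)}\le e^{k\lambda^2b^2/8}$. Doob's inequality gives (a).

For (b), apply (a) with $\ell=M/2$ and deviation $x/M$, to both signs and to both orders of summation.

For (c), put $\ell=x/a$ and $y=ax/b^2$. We may assume $y\ge1$. By (a), the indices $k\ge\ell$ contribute at most $e^{-2y}$. For $i\ge1$ and $2^{-i}\ell\le k<2^{1-i}\ell$, the event $\Sigma_k\ge x$ forces $\Sigma_k/k-\mu\ge2^{i-1}a$. These indices contribute at most $\exp(-2^{i-1}y)$. The total is at most $3e^{-y}$. ∎

**Lemma 3.** *Fix $t_*<1$.*

*(a) $R(t)\le Ce^{-cNs(t-s)}R(s)$ for $0<s\le t$.*

*(b) $R(s)\le Ce^{C(\sqrt N+Nt)(t-s)}R(t)$ for $0\le t\le t_*$ and $s\le t$.*

*(c) $\mathbb P_0\big(D\ge s,\ \min(D^+,D^-)\ge s/2\big)\le Ce^{-cNs^2}R(s)$ for $s>0$.*

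*Proof.* (a) We may assume $s\le1$ and $t-s\ge2b$. Stop the path when it first reaches $[s,\infty)$. Its height is then below $s+b$, and the remaining steps have mean at most $-s/N$. By Lemma 2(c), it climbs a further $(t-s)/2$ with probability at most $3e^{-cNs(t-s)}$. Finally, $R(t)\le2\mathbb P_0(D^+\ge t)$ by reversal.

(b) Since $R(t)\ge2^{-N}$, we may take $N$ large. We may also take $s\ge0$. Write $\bar s=\max(s,N^{-1/2})$. It suffices to prove
$$
R\big(s+1/(N\bar s)\big)\ge cR(s),\qquad0\le s\le t_*, \tag{2}
$$
because at most $1+(\sqrt N+Nt)(t-s)$ iterations of (2) lead from $s$ to a point at or beyond $t$.

Let $k$ be the first index with $|\Delta_k|\ge s$. By reversal, with probability at least $R(s)/2$ this index exists and satisfies $i_k/n+j_k/m\le1$. Condition on such an initial segment. We treat $\Delta_k\ge0$, the other sign being symmetric.

Both $i_k/n$ and $j_k/m$ are at most $(1+s+b)/2$. Hence at least $c_1N$ steps of each kind remain, for some $c_1>0$, and their mean is at least $-C\bar s/N$. Consider the next
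$$
\ell=\lceil c_1\bar s^{-2}/2+\bar s^{-1}\rceil\le c_1N
$$
steps. Their sum has mean at least $-C/(N\bar s)$ and standard deviation at least $c/(N\bar s)$. It therefore reaches $1/(N\bar s)$ whenever it exceeds its mean by a bounded number of standard deviations.

A standardized hypergeometric variable is asymptotically normal when its variance diverges. So this event has probability at least $c$ once $\ell$ exceeds a constant $\ell_0$. If $\ell\le\ell_0$, all $\ell$ steps go up with probability at least $(c_1/2)^{\ell_0}$, and then their sum is $\ell/n\ge1/(N\bar s)$. This proves (2).

(c) On this event the path reaches absolute height $s$ on one side and $s/2$ on the other. By reversal, at the cost of a factor $2$, we may assume that it does so in this order. Suppose that the first side is the positive one, and stop at the first visit to $[s,\infty)$. The remaining path has nonnegative conditional mean. By Lemma 2(b), it reaches $-s/2$ with probability at most $4e^{-cNs^2}$. The other side is symmetric. ∎

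### Proof of Theorem 1

When $D^+>0$, let $\tau$ be the first maximizer of $\Delta$, and put $a=D^+/(2N)$. We measure the width of the peak by
$$
\Lambda=\max\{|k-\tau|:\ \Delta_k\ge D^+-a|k-\tau|\}.
$$

*Step 1: a narrow peak gains little.* We claim that, if $D=D^+$ and $D^-\le D/2$, then
$$
T-D\le C\Big(\frac{\sqrt\Lambda}{N}+\frac1{ND}\Big). \tag{3}
$$
Indeed, $\|\Delta+\zeta\|-D-\zeta_\tau$ is at most
$$
\max_{|k-\tau|\le\Lambda}(\zeta_k-\zeta_\tau)+\max_k\big(\zeta_k-\zeta_\tau-a|k-\tau|\big)+\big(2\|\zeta\|-D/2\big)^+ .
$$
By Doob's inequality, the first term has mean at most $C\sqrt\Lambda/N$. By (1) and the inequality $(x-y)^+\le x^2/(4y)$, the third has mean at most $8b/D$.

For the second term, note that $E^*e^{z(\Gamma_1-1)}\le e^{z^2}$ for $|z|\le1/2$. With $\lambda=a\eta^2N^2$, the process $\exp\{\lambda(\zeta_k-\zeta_\tau-a|k-\tau|)\}$ is therefore a supermartingale as $k$ moves away from $\tau$ in either direction. So the second term has mean at most $2/\lambda\le C/(ND)$. Since $E^*\zeta_\tau=0$, Lemma 1(a) gives (3).

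*Step 2: null peaks are narrow.* We claim that, for $\ell>0$,
$$
\mathbb P_0(\Lambda\ge\ell\mid\tau,i_\tau)\le2\exp\{-c(D^+)^2\ell\}. \tag{4}
$$
The pair $(\tau,i_\tau)$ determines $D^+$. Given this pair, the steps after $\tau$ are in uniformly random order, conditioned on having nonpositive partial sums. Their mean is at most $-2a$.

The arrangements of a two-valued multiset form a distributive lattice under pointwise comparison of partial sums. Under the uniform measure on a finite distributive lattice, an increasing event and a decreasing event are nonpositively correlated (Fortuin et al., 1971). The conditioning event is decreasing, while the event
$$
\{\Sigma_k\ge-ak\text{ for some }k\ge\ell\}
$$
is increasing. Dropping the conditioning can thus only increase the probability of the latter. Lemma 2(a) bounds it by $e^{-2\ell a^2/b^2}$.

The same argument applies to the partial sums $\Delta_{\tau-k}-\Delta_\tau$, which are conditioned to be negative. This proves (4).

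*Step 3: summation.* We show that
$$
\mathbb P_0(T\ge t)\le CR(t),\qquad t\le t_*. \tag{5}
$$
If $t\le4\sqrt b$, then $R(t)\ge c$ by Lemma 3(b), and (5) holds. Otherwise, $T\ge t$ implies $D\ge s:=t-2\sqrt b\ge t/2$. By Lemma 3(b) and (c), the paths with $\min(D^+,D^-)\ge s/2$ contribute at most
$$
Ce^{-cNt^2+C\sqrt Nt}R(t)\le CR(t).
$$
The paths with $D\ge t$ contribute $R(t)$. For the remaining paths we may assume $D=D^+$, at the cost of a factor $2$, and then (3) applies.

Put $y=1/(Nt)$, and split these paths according to
$$
t-(j+1)y\le D^+<t-jy,\qquad j=0,1,\dots
$$
By Lemma 3(b), the $j$th event has probability at most $Ce^{Cj}R(t)$. For $j$ larger than a constant, (3) and $T\ge t$ force $\Lambda\ge cj^2/t^2$. By (4) and $D^+\ge t/2$, this has conditional probability at most $2e^{-cj^2}$. Since $\sum_je^{Cj-cj^2}<\infty$, (5) follows.

*Step 4: return to WIKS.* By Lemma 1(b), (5) and Lemma 3(b),
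$$
\mathbb P_0(S\ge t)\le CR(t-C/N)\le CR(t).
$$
For large $N$, Lemma 1 and Lemma 3(b), the latter with $(1+t_*)/2$ in place of $t_*$, give
$$
\mathbb P_0(S\ge t)\ge R(t+C/N)\ge R(t)/C .
$$
Finally, if the observed $D$ is at most $t_*$, then the observed $S$ is at least $D-C/N$. Hence $p_W\le CR(D-C/N)\le Cp_{KS}$. ∎

From now on we also view $\Delta$ and $\Delta^*$ as step functions of $t\in[0,1]$, on the scale of Section 3. We shall use the identity
$$
E\max(x_1+V_1,\,x_2+V_2)=x_1+E\big(V_2-V_1-(x_1-x_2)\big)^+, \tag{6}
$$
valid for constants $x_1,x_2$ and centered variables $V_1,V_2$.

**Lemma 4.** *In the setting of Theorem 2, put $g=u^\gamma/(N\delta)=\delta u^{\gamma-2}$. If $u$ is large enough, then with probability at least $1-u^{-r}$,*
$$
D\ge\delta/2,\qquad D+g\le1-\eta/2,\qquad S\ge D+g .
$$

*Proof.* We show that there is no point from which the path falls steeply at all scales. The union bound over points and scales is in the spirit of Dvoretzky (1963).

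Choose $\gamma<\gamma_1<2\beta/(2\beta+1)$, and set
$$
\ell_j=4^{j-1}u^{2\gamma_1-2},\qquad\sigma_j=\sqrt{\ell_j/N},\qquad1\le j\le J,
$$
where $J$ is the largest index with $\ell_J\le u^{-2/(2\beta+1)}$. For large $u$,
$$
J\ge c\log u,\qquad\sigma_1=\frac{u^{\gamma_1}}{N\delta},\qquad N\ell_1\ge u^{2\gamma_1},\qquad\delta\ell_j^{1+\beta}\le\sigma_j .
$$
Let $\nu=\Delta-h$, and take the grid of mesh $1/\lceil u^2\rceil$ in $[0,1]$. For a suitable constant $Q\ge1$, each of the following events fails with probability $o(u^{-r})$, uniformly over the class and the sample sizes.

(i) $\|\nu\|\le\eta\delta/8$.

(ii) $|\nu(t)-\nu(t')|\le\sigma_1$ whenever $|t-t'|\le u^{-2}$.

(iii) Every subinterval of $[0,1]$ of length $\ell_j$, $j\le J$, contains between $\eta N\ell_j/2$ and $8N\ell_j$ observations.

(iv) For all grid points $t$ and signs $\omega$ with $t+\omega\ell_J\in[0,1]$,
$$
\Big|\sum_{j\le J}\frac{\nu(t+\omega\ell_j)-\nu(t)}{\sigma_j}\Big|\le QJ .
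$$

For (i), use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

For (ii), recall that the oscillation of a centered uniform empirical distribution function, over intervals of length at most $p\le1/2$, exceeds $x$ with probability at most $(C/p)\exp\{-cnx^2/(p+x)\}$ (Shorack and Wellner, 1986, Section 14.2). Taking $p=2u^{-2}$ and $x=\sigma_1/2$ for each sample gives $Cu^2\exp(-cu^{\gamma_1})$.

For (iii), an interval of length $\ell$ has expected count in $[2\eta N\ell,2N\ell]$. Apply Chernoff's bound to the $O(u^4)$ grid intervals of length at least $\ell_1/2$. Since $u^2\ell_1\to\infty$, any interval of length $\ell_j$ can be approximated by these from inside and outside.

For (iv), the sum is, up to sign, the integral against $d\nu$ of $\varphi=\sum_j\sigma_j^{-1}\mathbf 1_{U_j}$, where $U_j$ is the interval between $t$ and $t+\omega\ell_j$. We have $\varphi\le2/\sigma_j$ on $U_j\setminus U_{j-1}$, so $\int\varphi^2\le4NJ$. The sum thus consists of $N$ independent centered terms, each bounded by $C/(N\sigma_1)\le C$, with total variance at most $CJ$. Bernstein's inequality bounds the failure probability by $Cu^2e^{-cQJ}$. This is $o(u^{-r})$ for large $Q$.

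Now suppose that (i)–(iv) hold. The first two conclusions follow from (i). Let $\tau\in[0,1]$ maximize $|\Delta|$, and assume by symmetry that $\Delta(\tau)=D$. By (i), $h(\tau)>\delta/2$, so $\tau\in[2\eta,1-2\eta]$. Choose the sign $\omega$ with $\omega h'(\tau)\ge0$. Then
$$
h(\tau)-h(\tau+\omega\ell_j)\le L\delta\ell_j^{1+\beta}\le L\sigma_j\qquad\text{for all }j\le J.
$$
Apply (iv) at the grid point nearest to $\tau$, and use (ii). For some $j$, the point $\tau'=\tau+\omega\ell_j$ satisfies $\nu(\tau)-\nu(\tau')\le(Q+2)\sigma_j$. Hence
$$
D-\Delta(\tau')\le(L+Q+2)\sigma_j .
$$

Let $i$ and $i'$ count the $X$'s and $Y$'s between $\tau$ and $\tau'$. Let $V$ be the increment of $\Delta^*-\Delta$ from $\tau$ to $\tau'$. Up to sign, $V$ is a difference of independent centered Beta$(i,n-i)$ and Beta$(i',m-i')$ variables. By (iii), for large $u$ we have $i\le n/2$, $i'\le m/2$ and $i+i'\ge cN\ell_j\ge cu^{2\gamma_1}$. In particular, $\operatorname{Var}V\ge c\sigma_j^2$.

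As $i+i'\to\infty$, the standardized variable $V$ is asymptotically normal. Indeed, along a subsequence each beta term is either asymptotically normal or has negligible relative variance. So $V\ge(L+Q+3)\sigma_j$ with probability at least $c$, uniformly for large $u$.

Applying (6) at $\tau$ and $\tau'$ gives $T\ge D+c\sigma_1$. Both $g$ and $1/N$ are $o(\sigma_1)$ as $u\to\infty$. Lemma 1(b) therefore gives $S\ge D+g$. ∎

### Proof of Theorem 2

Apply Lemma 4 with some $\gamma'\in(\gamma,2\beta/(2\beta+1))$ in place of $\gamma$. On its event, Theorem 1 and Lemma 3(a) give
$$
p_W\le CR(D+g)\le Ce^{-cNDg}R(D)\le Ce^{-cu^{\gamma'}}p_{KS}.
$$
For large $u$, this is at most $e^{-u^\gamma}p_{KS}$. ∎

**Lemma 5.** *For any continuous pair, the data can be coupled with independent Brownian bridges $B_1,B_2$ so that the following holds. Put*
$$
Z_N=\sqrt{N/n}\,B_1\circ F_1-\sqrt{N/m}\,B_2\circ F_2 .
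$$
*Let $Z_N'$ be an independent copy, and let $E'$ denote expectation over it. Then*
$$
E\Big|D-\|h+N^{-1/2}Z_N\|\Big|+E\Big|T-E'\|h+N^{-1/2}(Z_N+Z_N')\|\Big|\le CN^{-3/4}\sqrt{\log N}.
$$

*Proof.* We use two couplings of Komlós et al. (1975). The one for empirical processes gives
$$
E\|\Delta-h-N^{-1/2}Z_N\|\le C(\log N)/N .
$$
The one for partial sums gives a Brownian motion $\mathbb B$ with $E\max_{i\le n}|\Gamma_i-i-\mathbb B(i)|\le C\log N$. Now
$$
\frac{\Gamma_i}{\Gamma_n}-\frac in=\frac{\Gamma_i-(i/n)\Gamma_n}{n}+\Big(\frac{\Gamma_i}{\Gamma_n}-\frac in\Big)\Big(1-\frac{\Gamma_n}n\Big).
$$
By Cauchy–Schwarz and the argument for (1), the maximum over $i$ of the last term has mean $O(1/n)$ in absolute value. Thus, with an error $O((\log N)/N)$ in $T$, we may replace $\Delta^*-\Delta$ by
$$
n^{-1/2}B_1'\circ\hat F_1-m^{-1/2}B_2'\circ\hat F_2 .
$$
Here $\hat F_1,\hat F_2$ are the empirical distribution functions, and $B_1',B_2'$ are new independent bridges.

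The expected modulus of continuity of a bridge at distance $x$ is at most $C\sqrt{x\log(e/x)}$, and $E\|\hat F_i-F_i\|\le CN^{-1/2}$. By Jensen's inequality, replacing $\hat F_i$ by $F_i$ costs at most $CN^{-3/4}\sqrt{\log N}$ in mean. ∎

### Proof of Theorem 3

*Step 1: reduction to $T-D$.* The function $\Phi_\rho$ is convex, because mutual information is convex in the channel. It vanishes exactly on the diagonal, and $\Phi_\rho(1-x,1-y)=\Phi_\rho(x,y)$. Hence $I_\rho$ is convex, even, and positive away from $0$.

For $0<t<1$, a minimizer $(x,y)$ is interior, since $\mathsf H'$ is infinite at $0$ and $1$. Near $t$, the convex function $I_\rho(t')$ lies below the smooth function $\Phi_\rho(x+t'-t,y)$ and touches it at $t'=t$. It is therefore differentiable at $t$, with positive derivative. For $\rho=1/2$, symmetry gives the minimizer $((1+t)/2,(1-t)/2)$, and so $I'_{1/2}(t)=\operatorname{artanh}t$.

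Under $\mathbb P_0$, the counts $(i_k,j_k)$ pass through $(i,j)$ with probability
$$
\binom ni\binom mj\Big/\binom N{i+j}=\exp\{-N\Phi_{n/N}(i/n,j/m)+O(\log N)\}.
$$
A union bound gives an upper bound for $R$. Rounding a minimizer, with $x$ up and $y$ down, gives a matching lower bound. Thus $\log R(t)=-NI_{n/N}(t)+O(\log N)$ uniformly on $[0,1]$.

By Lemma 1, $D$, $T$ and $S$ tend to $\delta$ in probability, and $S-T=O_P(1/N)$. By Theorem 1, $\log p_W=\log R(S)+O_P(1)$. The convex functions $I_{n/N}$ converge to $I_\rho$. Their difference quotients between points tending to $\delta$ therefore converge to $I'_\rho(\delta)$. Hence
$$
\log(p_{KS}/p_W)=\{I_\rho'(\delta)+o_P(1)\}\,N(T-D)+O_P(\log N). \tag{7}
$$

*Step 2: part (a).* Assume by symmetry that $h(t_0)=\delta$, so that $\min h>-\delta$. The norms in Lemma 5 may then be replaced by maxima, with exponentially small mean error. Put
$$
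v(t)=\frac Nn\{F_1(t)-F_1(t_0)\}+\frac Nm\{F_2(t)-F_2(t_0)\}=\frac{N^2}{nm}(t-t_0)+O\big((t-t_0)^2\big).
$$
This function is increasing and bi-Lipschitz, uniformly in $N$. Write each bridge as a Brownian motion minus a linear term. Then $Z_N(t)-Z_N(t_0)$ is a two-sided Brownian motion evaluated at $v(t)$, plus a remainder bounded by $\chi|t-t_0|$, where $\chi$ has bounded moments of all orders.

Let $\kappa_1=\kappa\rho^2(1-\rho)^2$, and substitute $v(t)=(\kappa_1^2N)^{-1/3}s$. Brownian scaling gives
$$
\kappa_1^{1/3}N^{2/3}\Big\{\max(h+N^{-1/2}Z_N)-\delta-N^{-1/2}Z_N(t_0)\Big\}=\max_s\{\mathbb B_N(s)-q_N(s)+r_N(s)\}.
$$
On the right, $s$ ranges over an interval that expands to $\mathbb R$, and $\mathbb B_N$ is a standard two-sided Brownian motion. The deterministic functions $q_N$ satisfy $q_N(s)\ge cs^2$ and converge to $s^2$ locally uniformly. Also, $|r_N(s)|\le CN^{-1/6}\chi|s|$.

These bounds make the maximizer tight. They also place the maximum between $0$ and $\max_s\{\mathbb B_N(s)-cs^2/2\}+C\chi^2$, which is bounded in $L^2$. So the maximum differs from $\max_{s\in\mathbb R}\{\mathbb B_N(s)-s^2\}$ by $o(1)$ in $L^1$.

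The same argument applies to $Z_N+Z_N'$, with $\mathbb B_N+\mathbb B_N'$ in place of $\mathbb B_N$. The operator $E'$ is an $L^1$ contraction, and $E'Z_N'(t_0)=0$. Subtracting the two expansions and using Lemma 5, we obtain
$$
\kappa_1^{1/3}N^{2/3}(T-D)\xrightarrow{\ \mathcal D\ }\Xi .
$$
With (7), this gives the stated limit.

Applying (6) at the maximizer of $\mathbb B(s)-s^2$ and at any other point shows that $\Xi>0$. By scaling, $\max_s\{\sqrt2\,\mathbb B(s)-s^2\}$ has the law of $2^{2/3}\max_s\{\mathbb B(s)-s^2\}$, which gives the formula for $E\,\Xi$. The numerical value uses $E\max_s\{\mathbb B(s)-s^2\}=2^{-1/3}\times0.99619\ldots$ (Janson et al., 2010, equations (1.7) and (2.5)).

*Step 3: part (b).* Put
$$
Z=\rho^{-1/2}B_1\circ F_1-(1-\rho)^{-1/2}B_2\circ F_2,\qquad\phi(x)=\max_{t:\,|h(t)|=\delta}\operatorname{sign}(h(t))\,x(t).
$$
For continuous $x$, the quantity $\sqrt N(\|h+N^{-1/2}x\|-\delta)$ converges to $\phi(x)$. It is $1$-Lipschitz in $x$ and bounded by $\|x\|$. By Lemma 5, dominated convergence and (7),
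$$
N^{-1/2}\log(p_{KS}/p_W)\xrightarrow{\ \mathcal D\ }I_\rho'(\delta)\{E'\phi(Z+Z')-\phi(Z)\}, \tag{8}
$$
where $Z'$ is an independent copy of $Z$.

Let $t_1\ne t_2$ be maximizers of $|h|$. If $h(t_1)=h(t_2)$, then $|F_i(t_1)-F_i(t_2)|=|t_1-t_2|\in(0,1)$, so $Z'(t_1)-Z'(t_2)$ is nondegenerate. If $h(t_1)=-h(t_2)$, then $Z'(t_1)+Z'(t_2)$ is nondegenerate, because bridge covariances are nonnegative and $0<\delta<1$. Take $t_1$ to attain $\phi(Z)$. In both cases, (6) shows that the limit in (8) is positive. ∎

### Proof of Theorem 4

Write $\{p_{KS}\le A\alpha\}=\{D\ge q\}$, where $q$ is an attainable value of $D$ with $R(q)\le A\alpha$. Both $\{D\ge q\}$ and its complement have probability at least $\varepsilon$. The DKW inequality therefore gives $|q-\delta|\le C/\sqrt N$.

If $u=\sqrt N\delta$ is bounded, then $R(q)$ is bounded below. This follows from Lemma 3(b) for large $N$, and from $R(q)\ge2^{-N}$ otherwise. Choosing $\alpha_0$ small thus makes $u$ as large as we wish. In particular, we may assume $q\ge\delta/2$.

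Apply Lemma 4 with $r=3$ and any admissible $\gamma$. On its event, $D\ge q-g/2$ implies
$$
p_W\le CR(D+g)\le CR(q+g/2)\le Ce^{-cu^\gamma}A\alpha\le\alpha
$$
for large $u$. With $\pi=P(q-g/2\le D<q)$, it follows that
$$
P(p_W\le\alpha)-P(p_{KS}\le A\alpha)\ge\pi-u^{-3}. \tag{9}
$$

It remains to bound $\pi$ from below. Let $\tilde D$ be $D$ clipped to the interval $[q-3g/8,\,q-g/8]$. Replacing one observation changes $D$ by at most $b$. Since $Ng\ge u^\gamma$, we have $b<g/8$ for large $u$. The replacement therefore leaves $\tilde D$ unchanged unless $q-g/2\le D<q$. The Efron–Stein inequality gives
$$
\operatorname{Var}\tilde D\le Nb^2\pi/2 .
$$
If $\pi\le\varepsilon/2$, then $\tilde D$ takes its lower and upper extreme values with probabilities at least $\varepsilon/2$ and $\varepsilon$. In that case $\operatorname{Var}\tilde D\ge\varepsilon^2g^2/32$. Hence
$$
\pi\ge\min(\varepsilon/2,\,cNg^2)=\min(\varepsilon/2,\,cu^{2\gamma-2}).
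$$
For large $u$ this exceeds $u^{-3}$, so the right side of (9) is positive. ∎

### Proof of Theorem 5

Let $\mathcal C_0$ be the space of continuous functions on $[0,1]$ that vanish at both ends. A Brownian bridge $B$ has full support in $\mathcal C_0$. Define $\psi(x)=E\|x+B\|$. For smooth $f\in\mathcal C_0$ and $h=\sqrt b\,f$, Lemmas 1 and 5 give
$$
b^{-1/2}(D,S)\xrightarrow{\ \mathcal D\ }\big(\|B+f\|,\ \psi(B+f)\big). \tag{10}
$$
With $f=0$, this also holds under every choice of $\mathbb P_0$, because $T$ depends only on the ranks.

The function $\psi$ is even and continuous. It is also strictly convex. Indeed, for $x\ne y$, the nonnegative continuous function
$$
z\mapsto\|x+z\|+\|y+z\|-\|x+y+2z\|
$$
is positive at $z=-(x+y)/2$. So $\psi$ takes each value at most twice on any line. Conditioning on the part of $B$ that is independent of $B(1/2)$ shows that $\psi(B)$ has no atoms.

By (10) and the Cameron–Martin theorem, the limiting acceptance probabilities are $P(B+f\in\mathcal A_{KS})$ and $P(B+f\in\mathcal A_W)$. Here
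$$
\mathcal A_{KS}=\{x:\|x\|\le k_\alpha\},\qquad\mathcal A_W=\{x:\psi(x)\le k_\alpha'\},
$$
and both sets have probability $1-\alpha$ under $B$.

Both sets are closed and convex, with nonempty interior. If they differed by a null set, full support would force them to be equal. This is impossible, because the boundary of $\mathcal A_{KS}$ contains line segments and that of $\mathcal A_W$ does not. Hence $P(B\in\mathcal A_W\setminus\mathcal A_{KS})>0$. By symmetry and a countable union, there are $t_1\in(0,1)$ and $\epsilon>0$ with
$$
\pi_1:=P\big(B\in\mathcal A_W,\ B(t_1)\ge k_\alpha+\epsilon\big)>0 .
$$

Let $f_\theta(t)=\theta\{\min(t,t_1)-tt_1\}$. The density of $B+f_\theta$ with respect to $B$ is proportional to $e^{\theta x(t_1)}$. Therefore
$$
\frac{P(B+f_\theta\in\mathcal A_W)}{P(B+f_\theta\in\mathcal A_{KS})}\ge\pi_1e^{\theta\epsilon}>1
$$
for large $\theta$. Both probabilities are continuous in the shift with respect to the norm $(\int f'^2)^{1/2}$. Smooth functions with compact support in $(0,1)$ are dense in that norm, so one of them retains the strict inequality. ∎

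Finally, we justify the statement about the level at the end of Section 5. By the symmetry of $B$,
$$
\psi(x)=\tfrac12E(\|x+B\|+\|x-B\|)\ge E\max(\|x\|,\|B\|)>\|x\| .
$$
The open set $\{x:\|x\|<k_\alpha<\psi(x)\}$ is therefore nonempty. By (10), comparing $S$ with any threshold of the form $(k_\alpha+o(1))\sqrt b$ gives the limiting level $P(\psi(B)\ge k_\alpha)>\alpha$. By Theorem 1, this level is at most $C\alpha$.
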